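# The Limits of Best-of-$K$ Sample Reuse under Perturb-and-Rank Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Jolly and Xavier (2026) estimate the expected best reward of a Gumbel-Top-$K$ draw by reusing one larger top-$n$ pool. Their unbiasedness argument also works for other noise laws. We determine how accurate any such reuse can be.

For $M$ items, any log-concave noise with distribution function $F=1-\bar F$, and $K\le n\le M/4$, the minimax mean squared error is, up to absolute constants,
$$
\sup_y F(y)\,\bar F(y+\Delta),\qquad \Delta=\bar F^{-1}(K/M)-\bar F^{-1}(n/M).
$$
The lower bound holds for biased estimators that know the whole policy, and it extends to the policy gradient. A bounded unbiased estimator attains it.

For Gumbel noise the rate is $K/n$, for the value and, when $n>K$, for the gradient. For Gaussian noise and fixed $K$, the error stays bounded away from zero unless $\log n/\sqrt{\log M}\to\infty$. Among all continuous noise laws, for fixed $K$, the error is $O(1/n)$ uniformly in $M$ exactly when the right tail is exponential up to constant factors and the left tail is no heavier.

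## 1 Introduction

A common way to generate $K$ distinct candidates is to add independent noise to their scores and keep the top $K$. Gumbel noise gives the Plackett–Luce draw. Exponential and logistic noise give priority and Pareto sampling (Duffield et al., 2007; Rosén, 1997). Gaussian noise is used in noisy top-$K$ gating and perturbed optimizers (Shazeer et al., 2017; Berthet et al., 2020). If $S_K$ is the selected set, the best-of-$K$ objective is
$$
J=\mathbb E\Big[\max_{i\in S_K}R_i\Big],\qquad R_i\in[0,1].
$$

There are two natural ways to spend $n$ reward evaluations on estimating $J$. **Replication** averages $\lfloor n/K\rfloor$ independent size-$K$ draws, and has variance at most $K/(2n)$ for every noise law. **Reuse** makes one draw, keeps its top $n$ items, and estimates $J$ from that pool.

**The gap.** Jolly and Xavier (2026) give an unbiased reuse estimator for Gumbel noise and prove that it and its gradient have finite variance when $n\ge2K$. They identify the structure their proofs use: independent priorities, an observed threshold, and conditionally factorized inclusion events. All the samplers above have that structure. This raises two questions. How much can their estimator be improved, and for which other samplers can reuse be accurate?

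**What the lower bounds cover.** The estimator may know every score and every realized perturbation. It lacks only the rewards outside the pool. Clipping, self-normalization, baselines and Rao–Blackwellization therefore cannot evade the bounds.

**This note.** We prove:

- the minimax error, up to absolute constants, for every log-concave noise law and all $K\le n\le M/4$ (Theorem 1);
- the same lower bound for the policy gradient, with a matching unbiased estimator when the noise has bounded hazard rate and $n>K$ (Proposition 2); and
- necessary and sufficient conditions on an arbitrary continuous noise law for reuse to be uniformly consistent, and for it to have error $O(1/n)$ (Theorem 2).

In the Gumbel case, constant accuracy needs a pool of order $K$, whereas the rank-conditioned estimator needs at least order $K^2$ (Remark 1). In the Gaussian case with fixed $K$, a pool of size $\sqrt M$ has minimax error about $M^{-0.043}$, whereas replication achieves $O(M^{-1/2})$.

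## 2 Preliminaries

**The sampler.** Item $i\le M$ has location $\phi_i$ and priority $G_i=\phi_i+Z_i$. The $Z_i$ are i.i.d. with continuous distribution function $F$, and $\bar F=1-F$. A common shift changes nothing, so we assume $F(0)=1/2$. Let $S_k$ be the set of items with the $k$ largest priorities. For $K\le n<M$, the pool is $S_n$ and the threshold $\kappa$ is the $(n+1)$-st largest priority.

**The risk.** A *pool estimator* $T$ is a possibly randomized function of all locations, all priorities and the rewards $(R_i)_{i\in S_n}$. Define
$$
\mathcal R(K,n,M)=\sup_{\phi}\ \inf_T\ \sup_{R\in[0,1]^M}\mathbb E(T-J)^2,
\qquad
\mathcal R(K,n)=\sup_{M>n}\mathcal R(K,n,M).
$$

**The estimator.** Call $X$ a *top-$K$ statistic* if it is determined by $S_K$ and the priorities of its members. Its *redraw estimator* is
$$
\widetilde X=\mathbb E[X\mid S_n,\kappa]. \tag{$\star$}
$$
It is unbiased for $\mathbb EX$. Given $(S_n,\kappa)$, the pool priorities are independent, and each has the law of $G_i$ conditioned on $G_i>\kappa$.

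**Practical recipe.** Redraw the pool priorities from these laws $\lceil n/K\rceil$ times and average the resulting values of $X$. The average is exactly unbiased. If $\|X\|\le1$, it adds at most $K/n$ to the variance of ($\star$), which changes none of the rates below. It needs no quadrature, normalizing constant or further reward evaluations.

**Noise profiles.** For $\delta\ge0$ put
$$
W(\delta)=\sup_yF(y)\bar F(y+\delta),\quad
\omega(\delta)=\sup_y\frac{F(y)\bar F(y+\delta)}{\bar F(y)},\quad
\rho(\delta)=\sup_y\frac{F(y)\bar F(y+\delta)}{\bar F(y)F(y+\delta)},
$$
where a fraction with zero numerator is $0$. All three are nonincreasing and at most $1$.

**Conventions.** We write $\operatorname{sd}(X)=(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$ and use $\asymp$ for equality up to constant factors. Let $N(t)=\#\{i:G_i>t\}$ and $\mu(t)=\mathbb EN(t)$. We use the following *median bound*: a binomial variable with mean at least an integer $k$ is at least $k$ with probability at least $1/2$ (Kaas and Buhrman, 1980).

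## 3 Where reuse fails (and what survives)

Gaussian noise shows that unbiasedness and finite variance do not imply accuracy. Write $\Phi$ for the standard normal distribution function.

**Observation 1 (rank conditioning survives).** *For standard Gaussian noise, the rank-conditioned estimator*
$$
\hat J=\sum_{S\subseteq S_n,\ |S|=K}\frac{\Pr(S_K=S)}{\prod_{i\in S}\bar F(\kappa-\phi_i)}\,\max_{i\in S}R_i
$$
*is unbiased, and it has finite variance when $n\ge2K$.*

*Proof.* We follow the conditioning argument of Jolly and Xavier; see also Ting (2022). Fix $S$ and let $b$ be the $(n-K+1)$-st largest priority outside $S$. Then $S\subseteq S_n$ exactly when all priorities in $S$ exceed $b$, and in that case $\kappa=b$. So the weight $\mathbf 1\{S\subseteq S_n\}/\prod_{i\in S}\bar F(\kappa-\phi_i)$ has mean $1$ and second moment $\mathbb E\prod_{i\in S}\bar F(b-\phi_i)^{-1}$.

As $t\to\infty$, this product at $b=t$ is $e^{Kt^2/2+O(t)}$, while $\Pr(b>t)\le e^{-(n-K+1)t^2/2+O(t)}$. The second moment is finite when $n-K+1>K$. ∎

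**Observation 2 (accuracy does not).** *For standard Gaussian noise and any fixed $K\le n$, we have $\liminf_{M\to\infty}\mathcal R(K,n,M)\ge1/32$.*

*Proof.* Put $M-1$ items with reward $0$ at location $0$. Put one item with reward $R\in\{0,1\}$ at location $\sqrt{2\log M}$. The $K$-th and $n$-th largest of the first $M-1$ priorities both differ from $\sqrt{2\log M}$ by $o(1)$ in probability. Hence $J=Rt$ with $t\to1/2$, and the last item misses the pool with probability tending to $1/2$.

On that event the data do not depend on $R$, and $\frac12[T^2+(T-t)^2]\ge t^2/4$. The error averaged over $R$ is at least $1/32-o(1)$. ∎

Widening the draw from $K$ to $n$ barely lowers the threshold here. The next section shows that, for log-concave noise, this drop determines the error.

## 4 The minimax error (Theorem 1)

Throughout this section $F$ has a log-concave density $f$, so $F$ and $\bar F$ are log-concave too. For real $0<a\le b\le M/2$ put
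$$
x_a=\bar F^{-1}(a/M)\ge0,\qquad \Omega(a,b)=W(x_a-x_b).
$$

**Theorem 1 (minimax error of reuse).** *There are absolute constants $c,C>0$ such that, for every log-concave noise law and all $1\le K\le n\le M/4$,*
$$
c\,\Omega(K,n)\le\mathcal R(K,n,M)\le C\,\Omega(K,n).
$$
*The lower bound uses binary rewards and at most two distinct locations. For the upper bound, $\operatorname{sd}(\widetilde X)^2\le C\,\Omega(K,n)$ for all locations and every vector-valued top-$K$ statistic with $\|X\|\le1$.*

The proof uses properties of $\Omega$, a family of hard instances, and a variance bound for ($\star$).

**Lemma 1 (consequences of log-concavity).** *Let $0<a\le b\le M/2$.*

1. *Restricting the supremum in $W(\delta)$ to $y\in[-\delta,0]$ loses at most a factor $2$. Also $\rho\le4W$.*
2. *$\Omega(a,b)\ge a/(4b)$, and $\Omega(ta,b)\le2t\,\Omega(a,b)$ for $1\le t\le b/a$.*
3. *The map $s\mapsto-\log\Omega(a,e^s)$ is convex on $[\log a,\log(M/2)]$.*
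4. *For any locations, if $u\le v$, $\mu(v)=a$ and $\mu(u)=b$, then $v-u\ge x_a-x_b$.*

*Proof.* By log-concavity, $\bar F(z+\delta)/\bar F(z)$ is nonincreasing in $z$ and $F(z)/F(z+\delta)$ is nondecreasing in $z$, wherever they are defined.

(1) For $y>0$ we have $F(y)\bar F(y+\delta)\le\bar F(\delta)=2F(0)\bar F(\delta)$. The fraction defining $\rho$ is then at most $\bar F(\delta)/\bar F(0)=4F(0)\bar F(\delta)$. The case $y<-\delta$ is symmetric. For $y\in[-\delta,0]$, the denominator in $\rho$ is at least $1/4$.

(2) Let $D=x_a-x_b$. Since $x_b\ge0$, we have $\bar F(D)/\bar F(0)\ge\bar F(x_a)/\bar F(x_b)=a/b$. Taking $y=0$ in $W(D)$ gives the first claim.

Let $D'=x_{ta}-x_b$. For $y\le0$ we have $y+D'\le x_{ta}$, so
$$
\frac{\bar F(y+D)}{\bar F(y+D')}\ge\frac{\bar F(x_a)}{\bar F(x_{ta})}=\frac1t.
$$
Part (1) now gives the second claim.

(3) The function $\log W$ is a partial supremum of a jointly concave function, so $-\log W$ is convex. It is also nondecreasing. The map $s\mapsto x_{e^s}$ is the inverse of the concave decreasing function $\log(M\bar F)$, so it is concave. The claim follows by composition.

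(4) Let $\delta=v-u$ and $r=f(x_a-\delta)/f(x_a)$. By log-concavity of $f$, the quantity $rf(z)-f(z-\delta)$ is nonnegative for $z\le x_a$ and nonpositive for $z\ge x_a$. Hence $\bar F(z-\delta)-r\bar F(z)$ is largest at $z=x_a$. Summing over $z=v-\phi_i$ gives
$$
b-ra\le M\bar F(x_a-\delta)-ra.
$$
Thus $x_a-\delta\le x_b$. ∎

**The hard instances.** Take $M_0\ge K$ *decoys* with location $0$ and reward $0$, and $m$ *candidates* with a common location $\phi$ and binary rewards. Let $Y$ be the number of candidates with reward $1$. By symmetry, $J=h_\phi(Y)$ for some function $h_\phi$ on $\{0,\dots,m\}$.

Let $\Theta$ be the $K$-th largest decoy priority, let $A=\bar F(\Theta-\phi)$, and let $k$ be the number of candidates in the pool. For a prior, draw $\xi$ uniformly from $[0,1]$ and make the candidate rewards i.i.d. Bernoulli$(\xi)$, independently of the noise $Z$. Define a seminorm on functions $\psi:\{0,\dots,m\}\to\mathbb R$ by
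$$
\|\psi\|_\phi^2=\mathbb E\operatorname{Var}\big(\psi(Y)\mid Z,(R_i)_{i\in S_n}\big).
$$
This is the Bayes risk of estimating $\psi(Y)$. Every pool estimator of $\psi(Y)$ therefore has worst-case error at least $\|\psi\|_\phi^2$.

**Lemma 2 (unseen candidates).** *For any continuous $F$, every increment $h_\phi(l+1)-h_\phi(l)$ lies between $\mathbb E[A(1-A)^{m-1}]$ and $\mathbb EA$. If every increment of $\psi$ is at least $\eta\ge0$, then*
$$
\|\psi\|_\phi^2\ge\eta^2\,\mathbb E\,\frac{(m+2)(m-k)}{6(k+2)}.
$$

*Proof.* Raise the reward of candidate $i$ from $0$ to $1$. This raises the best reward in $S_K$ by $1$ whenever $i$ is the only candidate above $\Theta$. It has no effect unless $G_i>\Theta$. This proves the first claim.

For the second claim, $|\psi(l)-\psi(l')|\ge\eta|l-l'|$. So the conditional variance of $\psi(Y)$ is at least $\eta^2$ times that of $Y$. Fix $Z$, and hence $k$. Under the uniform prior, $\mathbb E\,\xi(1-\xi)=1/6$, and the expected posterior variance of $\xi$ after $k$ observations is $1/(6(k+2))$. The expected posterior variance of $Y$ is therefore
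$$
\frac{m-k}{6}+\frac{(m-k)^2}{6(k+2)}=\frac{(m+2)(m-k)}{6(k+2)}.\qquad∎
$$

**Proposition 1 (variance of the redraw estimator).** *Let $F$ be any continuous distribution function, and let $X$ be a top-$K$ statistic with $\|X\|\le1$. Fix a real $\nu\in[2K,n]$. Put $\ell_j=2^jK$, and let $j^*$ be the largest $j$ with $\ell_j\le\nu$. Let $u$ and $v_j$ be the largest solutions of $\mu(u)=\nu$ and $\mu(v_j)=\ell_j$, and put $\delta_j=v_j-u$. Then*
$$
\operatorname{sd}(\widetilde X)\le3\sum_{j=0}^{j^*}e^{-2^j/32}\sqrt{\min\{\rho(\delta_j),\,\ell_j\,\omega(\delta_j)\}}+e^{-\nu/32}+e^{-(n-\nu)^2/(4n)}.
$$

*Proof idea.* Outside a rare event, the pool and threshold are determined by the independent variables $\min(G_i,u)$. Split $X$ according to the first level $v_j$ that at least $K$ priorities exceed. The $j$-th piece depends only on the variables $\max(G_i,v_j)$. Two tensorization inequalities then reduce the problem to a single item. Appendix A contains the full proof.

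*Proof of Theorem 1.*

*Lower bound: the instance.* Put $u=x_n$, $v=x_{K/4}$ and $D=v-u$. By Lemma 1(1) and (2), there is $y\in[-D,0]$ such that $a:=\bar F(y+D)$ satisfies
$$
aF(y)\ge\tfrac12\Omega(K/4,n)\ge\tfrac1{16}\Omega(K,n). \tag{1}
$$
Place $m=\lceil1/(16a)\rceil$ candidates at $\phi=u-y$. Then $0\le\phi\le v$ and $a=\bar F(v-\phi)\ge K/(4M)$. Hence $m\le\lceil M/4\rceil\le M/2$, leaving $M_0\ge M/2\ge2K$ decoys.

*Each candidate affects the objective.* Markov's inequality gives $\Pr(\Theta>v)\le1/4$, and the median bound gives $\Pr(\Theta>x_{2K})\ge1/2$. Since $\phi\ge0$, log-concavity gives
$$
\bar F(t-\phi)\le a\,\bar F(t)/\bar F(v)\qquad(t\le v). \tag{2}
$$
So $a\le A\le8a$ with probability at least $1/4$. On this event $(1-A)^{m-1}\ge1-8a(m-1)\ge1/2$. By Lemma 2, every increment of $h_\phi$ is at least $a/8$.

*The pool misses candidates.* A given candidate has priority at most $u$ with probability $F(y)$. Each other item exceeds $u$ with probability at least $n/M$. Comparing with $\operatorname{Bin}(M,n/M)$, at least $n$ of the other items do so with probability at least $1/2-n/M\ge1/4$. Therefore
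$$
\mathbb E(m-k)\ge mF(y)/4\ge F(y)/(64a).
$$
By Lemma 2 and (1), any $\psi$ whose increments are at least $\eta\ge0$ satisfies
$$
\|\psi\|_\phi^2\ge\frac{\eta^2F(y)}{384\,a}\ge\Big(\frac\eta a\Big)^2\,\frac{\Omega(K,n)}{6144}. \tag{3}
$$
Taking $\psi=h_\phi$ and $\eta=a/8$ proves the lower bound.

*Upper bound.* If $n<8K$, then $\Omega(K,n)\ge1/32$ and the bound $\operatorname{sd}(\widetilde X)\le1$ suffices. Otherwise take $\nu=n-n^{2/3}\ge n/2$ in Proposition 1.

Apply Lemma 1(3) at the points $\log\nu<\log n<\log 2n$, and use $\Omega(K,2n)\ge1/(8n)$. This gives
$$
\log\frac{\Omega(K,\nu)}{\Omega(K,n)}\le\frac{\log(n/\nu)}{\log2}\,\log\frac{\Omega(K,n)}{\Omega(K,2n)}\le\frac{2n^{-1/3}\log(8n)}{\log2},
$$
which is bounded by an absolute constant. Parts (1), (4) and (2) of Lemma 1 now give
$$
\rho(\delta_j)\le4W(\delta_j)\le4\,\Omega(\ell_j,\nu)\le8\cdot2^j\,\Omega(K,\nu)=O\big(2^j\,\Omega(K,n)\big).
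$$
The series $\sum_j2^{j/2}e^{-2^j/32}$ converges. The last two terms in Proposition 1 are $O(n^{-1/2})$, and $\Omega(K,n)\ge1/(4n)$. Hence $\operatorname{sd}(\widetilde X)^2=O(\Omega(K,n))$. Taking $X=\max_{i\in S_K}R_i$ bounds $\mathcal R(K,n,M)$. ∎

**Remark 1 (the room for improvement under Gumbel noise).** For Gumbel noise, $\Omega(K,n)\asymp K/n$ (§6). Compare the rank-conditioned estimator $\hat J$ when all locations are $0$, all rewards are $1$, and $n\ge2K$.

In falling-factorial notation, $\hat J=(n)_K/((M)_K\,q^K)$ with $q=\bar F(\kappa)\sim\operatorname{Beta}(n+1,M-n)$. Since $\mathbb Eq^{-2K}=(M)_{2K}/(n)_{2K}$,
$$
\lim_{M\to\infty}\operatorname{Var}\hat J=\frac{(n)_K}{(n-K)_K}-1\ \ge\ e^{K^2/n}-1.
$$
At $n=2K$ this equals $\binom{2K}{K}-1$. Theorem 1 shows that the worst-case error can be reduced to order $K/n$ and no further.

**The gradient.** Let the locations be continuously differentiable in a parameter $\theta$, with $s_i=\nabla_\theta\phi_i$ and $\|s_i\|\le1$. Pool estimators may use all the $s_i$. Let $H=f/\bar F$ be the hazard rate and let $j$ be the item of rank $K+1$. Define
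$$
g=\sum_{i\in S_K}H(G_j-\phi_i)\,\Big(R_i-\max_{l\in S_{K+1}\setminus\{i\}}R_l\Big)_+\,(s_i-s_j). \tag{4}
$$
At most one summand is nonzero, so $\|g\|\le2\sup H$, whatever the value of $K$.

**Proposition 2 (minimax error of the gradient).** *Let the noise be log-concave with variance $\sigma^2$, and let $K\le n\le M/4$. The constants $c,C>0$ below are absolute.*

1. *There are a one-parameter policy with $s_i\in\{0,1\}$ and a value of $\theta$ at which every pool estimator of $\partial_\theta J$ has mean squared error at least $c\,\Omega(K,n)/\sigma^2$ for some binary rewards.*
2. *If $\sup H<\infty$ and $n>K$, then $\widetilde g=\mathbb E[g\mid S_n,\kappa]$ is unbiased for $\nabla_\theta J$, and $\operatorname{sd}(\widetilde g)^2\le C(\sup H)^2\,\Omega(K,n)$.*

*Proof idea.* For (1), lowering the candidates by $O(\sigma)$ removes most of their effect on $J$. The derivative must then be hard to estimate somewhere along the way. For (2), an infinitesimal change of locations alters $S_K$ only by exchanging ranks $K$ and $K+1$, and (4) is an unbiased estimate of the effect of these exchanges. Appendix B contains the full proof.

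For Gumbel noise, $\sup H=1$ and $\sigma^2=\pi^2/6$. The minimax error of the Plackett–Luce best-of-$K$ gradient is therefore of order $K/n$ for all $K<n\le M/4$, including $n<2K$.

## 5 A characterization of the noise (Theorem 2)

We now drop log-concavity and allow any number of items.

**Theorem 2 (which samplers admit reuse).** *Fix $K\ge1$ and a continuous distribution function $F$.*

1. *$\mathcal R(K,n)\to0$ as $n\to\infty$ if and only if $\bar F>0$ everywhere and, for some $s>0$,*
$$
0<\liminf_{x\to\infty}\frac{\bar F(x+s)}{\bar F(x)}\le\limsup_{x\to\infty}\frac{\bar F(x+s)}{\bar F(x)}<1. \tag{5}
$$
2. *$\mathcal R(K,n)=O(1/n)$ if and only if, for some $\lambda>0$,*
$$
\bar F(x)\asymp e^{-\lambda x}\quad\text{and}\quad F(-x)=O(e^{-\lambda x})\qquad(x\ge0). \tag{6}
$$

The proof compares $\omega$ with
$$
\Gamma(\delta)=\sup_{x:\ \bar F(x)>0}\frac{\bar F(x)}{\bar F(x+\delta)}\in[1,\infty].
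$$
This is the largest factor by which lowering a threshold by $\delta$ can increase the expected number of items above it. The function $\Gamma$ is nondecreasing, and $\Gamma(\delta)\ge1/(2\bar F(\delta))\to\infty$. If $\Gamma(\delta)<\infty$ for one $\delta>0$, then $\bar F>0$ everywhere and $\Gamma(l\delta)\le\Gamma(\delta)^l$ for integers $l\ge1$, so $\Gamma$ is finite everywhere.

**Lemma 3 (decoys fill the pool).** *If $\Gamma(\delta)>8n/K$, then $\mathcal R(K,n)\ge c\,\omega(\delta)$ for an absolute constant $c>0$.*

*Proof.* Choose $u$ with $\bar F(u)>0$ and $\bar F(u+\delta)\le K\bar F(u)/(8n)$. Take $M_0=\lceil n/\bar F(u)\rceil\le2n/\bar F(u)$ decoys. The event $\mathcal E$ that at least $n$ decoys exceed $u$ has probability at least $1/2$, by the median bound. Markov's inequality gives $\Pr(\Theta>u+\delta)\le1/4$.

Fix $y$ with $a:=\bar F(y+\delta)>0$, and put $q=\bar F(y)$ and $\phi=u-y$. Then $\Pr(a\le A\le q)\ge1/4$. Since $\sum_{j\ge0}2^{-j/2}<4$, some $b=2^ja\le q$ satisfies
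$$
\Pr(b\le A<2b)\ge\tfrac1{16}\sqrt{a/b}.
$$
Take $m=\lceil1/(4b)\rceil$ candidates. When $A<2b$ we have $(1-A)^{m-1}\ge1/2$. By Lemma 2, every increment of $h_\phi$ is at least $\sqrt{ab}/32$.

On $\mathcal E$, the count $k$ is at most the number of candidates above $u$. That number is $\operatorname{Bin}(m,q)$ and independent of $\mathcal E$. The function $k\mapsto(m-k)/(k+2)$ is nonnegative, decreasing and convex on $[0,m]$. Lemma 2 and Jensen's inequality give
$$
\mathcal R(K,n)\ge\frac{ab}{1024}\cdot\frac12\cdot\frac{m^2(1-q)}{6(mq+2)}.
$$
Now $m\ge1/(4b)$, and $mq+2\le4q/b$ because $b\le q$. The right side is therefore at least $c\,a(1-q)/q$. Take the supremum over $y$. ∎

*Proof of Theorem 2.* Constants in this proof may depend on $F$ and $K$.

*A general upper bound.* Suppose $\Gamma$ is finite, and put $\omega^*(r)=\sup\{\omega(\delta):\Gamma(\delta)\ge r\}$. For $n\ge4K$, apply Proposition 1 with $\nu=n/2$. Since $\nu=\mu(u)\le\Gamma(\delta_j)\,\ell_j$,
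$$
\sqrt{\mathcal R(K,n)}\le3\sum_{j\ge0}e^{-2^j/32}\sqrt{\ell_j\,\omega^*\big(n/(2\ell_j)\big)}+2e^{-n/64}. \tag{7}
$$

*Part (1).* We first show that $\mathcal R(K,n)\to0$ is equivalent to
$$
\Gamma\text{ is finite}\quad\text{and}\quad\omega(\delta)\to0\text{ as }\delta\to\infty. \tag{8}
$$
If (8) holds, then $\omega^*(r)\to0$, and the right side of (7) tends to $0$ by dominated convergence.

If $\Gamma$ is not finite, it is infinite at every $\delta>0$. For small $\delta$ we have $\omega(\delta)\ge\bar F(\delta)>0$, so Lemma 3 bounds $\mathcal R(K,n)$ away from $0$. If instead $\inf\omega>0$, apply Lemma 3 for each $n$ with $\delta$ large enough. This proves the equivalence.

Next, (8) implies (5). Indeed, the two limits in (5) lie between $1/\Gamma(s)$ and $\omega(s)$, and we can choose $s$ with $\omega(s)<1$.

Conversely, assume $\bar F>0$ and (5). Choose $x_0$ such that the ratio in (5) lies in $[r_0,r_1]\subset(0,1)$ for all $x\ge x_0$. Then $\Gamma(s)\le\max\{1/r_0,\ 1/\bar F(x_0+s)\}<\infty$. Treating $y\ge x_0$ and $y<x_0$ separately,
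$$
\omega(\delta)\le r_1^{\lfloor\delta/s\rfloor}+\frac{\max\{F(-\delta/2),\,\bar F(\delta/2)\}}{\bar F(x_0)}\longrightarrow0.
$$

*Part (2), sufficiency.* Under (6), $\bar F(x)\asymp\min\{1,e^{-\lambda x}\}$ on the whole line, so $\Gamma(\delta)=O(e^{\lambda\delta})$. The fraction defining $\omega(\delta)$ is $O(e^{-\lambda\delta})$ for $y\ge0$. For $y<0$ it is $O(e^{\lambda y}e^{-\lambda(y+\delta)})=O(e^{-\lambda\delta})$. Hence $\omega^*(r)=O(1/r)$, and (7) gives $\mathcal R(K,n)=O(1/n)$.

*Part (2), necessity.* Suppose $\mathcal R(K,n)=O(1/n)$. By (8), $\Gamma$ is finite. If $\Gamma(\delta)>16$, apply Lemma 3 with $n=\lceil K\Gamma(\delta)/8\rceil-1\ge K\Gamma(\delta)/16$. Otherwise use $\omega\le1$. In both cases,
$$
\omega(\delta)\le C_1/\Gamma(\delta)\qquad(\delta\ge0) \tag{9}
$$
for a constant $C_1$. For $x,\delta\ge0$ it follows that
$$
\frac1{\Gamma(\delta)}\le\frac{\bar F(x+\delta)}{\bar F(x)}\le2\omega(\delta)\le\frac{2C_1}{\Gamma(\delta)}.
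$$
Put $\Lambda(x)=-\log(2\bar F(x))$ and $C_2=\log(2C_1)$. Comparing the last display with its case $x=0$ gives
$$
|\Lambda(x+\delta)-\Lambda(x)-\Lambda(\delta)|\le C_2\qquad(x,\delta\ge0).
$$

We now use the argument of Hyers (1941). Consecutive terms of the sequence $2^{-l}\Lambda(2^lx)$ differ by at most $2^{-l-1}C_2$. Its limit is within $C_2$ of $\Lambda(x)$, and is additive and nondecreasing in $x$. The limit therefore equals $\lambda x$, with $\lambda>0$ because $\Lambda$ is unbounded. Thus $\bar F(x)\asymp e^{-\lambda x}$.

Finally, take $y=-x$ in $\omega(x)$ and use (9):
$$
\tfrac12F(-x)\le\omega(x)\le C_1/\Gamma(x)\le2C_1\bar F(x).
$$
This is the left-tail condition in (6). ∎

## 6 Closed-form rates on standard models

Theorem 1 gives the following rates, with $\Delta=x_K-x_n$.

| Noise | Order of $\mathcal R(K,n,M)$ for $K\le n\le M/4$ |
|---|---|
| Gumbel, logistic, Laplace, exponential | $K/n$ |
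| Two-sided exponential, right rate $1$, fixed left rate $\gamma\in(0,1]$ | $(K/n)^\gamma$ |
| Standard Gaussian | $\bar\Phi(\Delta/2)^2$ |
| Uniform | $1$ |

- **Exponential tails.** In the first two rows, $\bar F(x)\asymp\min\{1,e^{-x}\}$, so $\Delta=\log(n/K)+O(1)$. Also $F(y)=O(e^{\gamma y})$, with $\gamma=1$ in the first row. Lemma 1(1) gives $W(\Delta)=O(e^{-\gamma\Delta})$. This order is attained at $y=0$ in the first row and at $y=-\Delta$ in the second. Every exponent in $(0,1]$ therefore occurs.
- **Symmetric noise.** Here $F(y)\bar F(y+\Delta)$ is log-concave and symmetric about $y=-\Delta/2$, so $W(\Delta)=\bar F(\Delta/2)^2$. For uniform noise of width $1$ we have $\Delta\le1/4$, and hence $W(\Delta)\ge9/64$.
- **The Gaussian threshold.** Since $\bar\Phi^{-1}(p)=\sqrt{2\log(1/p)}+O(1)$ for $p\le1/4$, the error tends to $0$ exactly when
$$
\frac{\log(n/K)}{\sqrt{\log(M/K)}}\to\infty.
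$$
For fixed $K$ and $n=M^{\alpha+o(1)}$ with $0<\alpha\le1$,
$$
\mathcal R(K,n,M)=M^{-\frac12(1-\sqrt{1-\alpha})^2+o(1)}.
$$
Even a pool containing a quarter of all items has minimax error $n^{-1/2+o(1)}$.
- **Other tails.** By Theorem 2, Cauchy and Student noise admit no uniformly consistent pool estimator. Gamma noise with shape different from $1$ admits one, but not with error $O(1/n)$.

## 7 Related work

**(1) Best-of-$K$ sample reuse.** For i.i.d. samples, the factor $K/n$ is Hoeffding's (1948) variance bound for $U$-statistics. Walder and Karkhanis (2025), Takashiro et al. (2026) and Parmas et al. (2026) develop gradient estimators in that setting. The closest work is Jolly and Xavier (2026), from which we take the pool-reuse problem for the coupled objective. They prove unbiasedness and finite moments for one estimator under Gumbel noise. Recent lower bounds for best-of-$N$ evaluation concern extrapolation from independent trials (arXiv:2612.08876) or the choice of responses to label (arXiv:2612.50684).

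**(2) Order sampling and random utilities.** Rosén (1997) studies order sampling with general ranking distributions. Duffield et al. (2007) and Szegedy (2006) analyze priority sampling for additive totals. Ting (2022) proves unbiasedness of higher-degree threshold estimators for general priorities. Yellott (1977) characterizes Gumbel noise through Luce's choice axiom, whereas Theorem 2 characterizes a class of tails through estimation error. Alovisetti et al. (2026) learn a ranking of unknown utilities under log-concave noise. In our problem the locations are known and the rewards are unknown.

**(3) What is borrowed and what is new.** Conditioning on the unordered sample, as in ($\star$), follows Murthy (1957) and Kool et al. (2020). Formula (4) combines smoothed perturbation analysis (Gong and Ho, 1987) with the leave-one-out reward gap used for i.i.d. samples by Tang et al. (2025) and Walder and Karkhanis (2025). To our knowledge, the minimax rate in Theorem 1, the gradient bounds in Proposition 2 and both equivalences in Theorem 2 are new.

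## 8 Discussion and open problems

- **Worst case.** The lower bounds concern the hardest policy. Reuse can still beat replication on a particular policy, for instance one concentrated on fewer than $n$ items.
- **Constants and range.** The constants are not optimized, and Theorem 1 does not cover $n>M/4$. Theorem 2 fixes $K$, and we do not determine the sharp dependence on $K$ outside the log-concave class.
- **Unbounded hazard.** For Gaussian noise, Proposition 2 gives only a lower bound on the gradient error. Its exact order remains open.

## Appendix A: Full proof of Proposition 1

*Replacing the random threshold.* Let $\mathcal F$ be generated by $(\min(G_i,u))_{i\le M}$, and let $\mathcal E=\{N(u)\le n\}$. Up to null sets, $\mathcal E\in\mathcal F$, and on $\mathcal E$ the pair $(S_n,\kappa)$ is determined by $\mathcal F$. Put $U=\widetilde X-\mathbb EX$. Then $U\mathbf 1_{\mathcal E}$ is $\mathcal F$-measurable, so
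$$
\mathbb E\|U\|^2=\mathbb E\langle U,X-\mathbb EX\rangle
=\mathbb E\big\langle U,\ \mathbf 1_{\mathcal E}\,\mathbb E[X\mid\mathcal F]+\mathbf 1_{\mathcal E^c}X-\mathbb EX\big\rangle.
$$
Write the second vector as
$$
\big(\mathbb E[X\mid\mathcal F]-\mathbb EX\big)+\mathbf 1_{\mathcal E^c}\big(X-\mathbb E[X\mid\mathcal F]\big).
$$
The conditional variance of $X$ given $\mathcal F$ is at most $1$. Cauchy–Schwarz, followed by Bernstein's inequality for $N(u)$, gives
$$
\operatorname{sd}(\widetilde X)\le\operatorname{sd}(\mathbb E[X\mid\mathcal F])+\sqrt{\Pr(\mathcal E^c)}
\le\operatorname{sd}(\mathbb E[X\mid\mathcal F])+e^{-(n-\nu)^2/(4n)}. \tag{10}
$$

*Splitting by level.* Set $v_{-1}=\infty$. Write $X=\sum_{j=0}^{j^*}X_j+X'$, where
$$
X_j=X\,\mathbf 1\{N(v_{j-1})<K\le N(v_j)\},\qquad X'=X\,\mathbf 1\{N(v_{j^*})<K\}.
$$
The Chernoff bound $\Pr(N(t)\le\mu(t)/2)\le e^{-\mu(t)/8}$ gives
$$
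\beta_j:=\Pr(N(v_{j-1})\le K)\le2e^{-2^j/16}
$$
for $j\ge2$. For $j\le1$ this holds because the right side exceeds $1$. Since $j^*\ge1$ and $\ell_{j^*}>\nu/2$, the same Chernoff bound gives $\operatorname{sd}(\mathbb E[X'\mid\mathcal F])\le e^{-\nu/32}$.

Fix $j$, and put
$$
V_i=\max(G_i,v_j),\quad B_i=\mathbf 1\{G_i>u\},\quad a_i=\Pr(G_i>v_j),\quad q_i=\Pr(G_i>u).
$$
The piece $X_j$ is a function of $V$, and $\mathbb E\|X_j\|^2\le\beta_j$. The conditional law of $V_i$ given $\min(G_i,u)$ depends only on $B_i$. Hence $\mathbb E[X_j\mid\mathcal F]=\mathbb E[X_j\mid B]$.

*The bound through $\rho$.* The maximal correlation of a pair is the largest correlation between square-integrable functions of its two members. Witsenhausen (1975) proved that, for independent pairs $(V_i,B_i)$, the maximal correlation of $(V,B)$ equals the largest of the individual maximal correlations.

If $a_i=0$ or $q_i=1$, one member of the pair is constant and the maximal correlation is $0$. Otherwise $\mathbb E[B_i\mid V_i]$ equals $1$ with probability $a_i$, and equals $(q_i-a_i)/(1-a_i)$ with probability $1-a_i$. Since $B_i$ is binary, the squared maximal correlation is
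$$
\frac{\operatorname{Var}\mathbb E[B_i\mid V_i]}{\operatorname{Var}B_i}=\frac{a_i(1-q_i)}{q_i(1-a_i)}\le\rho(\delta_j).
$$
Applying the theorem to each coordinate of $X_j$ gives $\operatorname{sd}(\mathbb E[X_j\mid B])^2\le\rho(\delta_j)\beta_j$.

*The bound through $\omega$.* Let $I_i$ indicate that fewer than $K$ items other than $i$ exceed $v_{j-1}$. Then $\mathbb EI_i\le\beta_j$, and $\|X_j\|\le I_i$ whatever the value of $V_i$.

If $0<q_i<1$, changing $B_i$ from $0$ to $1$ changes the conditional law of $V_i$ by $a_i/q_i$ in total variation. It therefore changes $\mathbb E[X_j\mid B]$ by a vector $d_i$ with
$$
\|d_i\|\le2(a_i/q_i)\,\mathbb E[I_i\mid B].
$$
The Efron–Stein inequality (1981) bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances. Summing over the nonconstant bits,
$$
\operatorname{sd}(\mathbb E[X_j\mid B])^2\le\sum_iq_i(1-q_i)\,\mathbb E\|d_i\|^2
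\le4\beta_j\sum_ia_i\,\frac{a_i(1-q_i)}{q_i}\le4\beta_j\,\ell_j\,\omega(\delta_j).
$$

Take the smaller of the two bounds for each $j$, add the standard deviations of all the pieces, and substitute into (10). ∎

## Appendix B: Full proof of Proposition 2

*Differentiability.* Fix $i$ and condition on the other priorities. Let $j$ be the item of rank $K$ among them, and let $S$ consist of the $K-1$ items above it. The top set is $S\cup\{i\}$ if $G_i>G_j$, and $S\cup\{j\}$ otherwise.

A log-concave density is bounded and has at most two discontinuities, and $G_j$ has no atoms. Dominated convergence therefore gives
$$
\frac{\partial J}{\partial\phi_i}=\mathbb E\Big[f(G_j-\phi_i)\Big(\max_{S\cup\{i\}}R-\max_{S\cup\{j\}}R\Big)\Big]. \tag{11}
$$
Writing $G=\phi+Z$, the integrand is bounded and almost surely continuous at any given location vector. So $J$ is continuously differentiable.

*Part (2).* The difference in (11) equals
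$$
\Big(R_i-\max_{S\cup\{j\}}R\Big)_+-\Big(R_j-\max_{S\cup\{i\}}R\Big)_+.
$$
For any pair $i\ne j$, let $S(t)=\{l\ne i,j:G_l>t\}$ and define
$$
c_{ij}=\int f(t-\phi_i)f(t-\phi_j)\,\mathbb E\Big[\mathbf 1\{|S(t)|=K-1\}\Big(R_i-\max_{S(t)\cup\{j\}}R\Big)_+\Big]\,dt.
$$
Then (11) reads $\partial J/\partial\phi_i=\sum_{j\ne i}(c_{ij}-c_{ji})$. Hence
$$
\nabla_\theta J=\sum_{i\ne j}c_{ij}(s_i-s_j).
$$
Substitute $f(t-\phi_i)=H(t-\phi_i)\Pr(G_i>t)$ to obtain
$$
c_{ij}=\mathbb E\Big[\mathbf 1\{i\in S_K,\ j\text{ has rank }K+1\}\,H(G_j-\phi_i)\Big(R_i-\max_{S_{K+1}\setminus\{i\}}R\Big)_+\Big].
$$
Thus $\mathbb Eg=\nabla_\theta J$. Now apply Theorem 1 to the top-$(K+1)$ statistic $g/(2\sup H)$, and use $\Omega(K+1,n)\le4\,\Omega(K,n)$ from Lemma 1(2).

*Part (1).* Rescaling the noise, the locations and $\theta$ together leaves $\Omega$ unchanged, so we may assume $\sigma=1$. Use the instance from the lower bound of Theorem 1, with its $a,v,\phi,m$ and $M_0$. Let $\theta$ be the common location of the candidates.

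The median of the noise is $0$, so its mean lies in $[-1,1]$. Chebyshev's inequality gives $\bar F(3)\le1/4$. Log-concavity then gives
$$
\bar F(z+3)\le\tfrac12\bar F(z)\qquad(z\ge0). \tag{12}
$$
Put $Q=\bar F(\Theta)/\bar F(v)$. The variable $\bar F(\Theta)$ is the $K$-th smallest of $M_0\ge M/2$ independent uniforms, so
$$
\mathbb EQ^2=\frac{K(K+1)}{(M_0+1)(M_0+2)}\cdot\frac{16M^2}{K^2}\le128.
$$

For an integer $r\ge1$, let $\mathcal B=\{\Theta<v-6r\}$. We bound its probability in two cases.

- If $v\ge3r$, then (12) gives $Q\ge2^r$ on $\mathcal B$. Hence $\Pr(\mathcal B)\le128\cdot4^{-r}$.
- If $v<3r$, then on $\mathcal B$ at least $M_0-K+1>M_0/2$ decoys lie below $-3r$. Markov's and Chebyshev's inequalities give $\Pr(\mathcal B)\le2F(-3r)\le2/(3r-1)^2$.

Now lower the candidates to $\phi-9r$. Off $\mathcal B$, (12) and $v\ge\phi$ give $\bar F(\Theta-\phi+9r)\le2^{-r}a$. On $\mathcal B$, (2) bounds the same quantity by $aQ$. By Cauchy–Schwarz,
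$$
\mathbb E\,\bar F(\Theta-\phi+9r)\le a\Big(2^{-r}+\sqrt{128\Pr(\mathcal B)}\Big)\le\frac a{16}
$$
once $r$ is a sufficiently large absolute constant.

By Lemma 2, the increments of $h_{\phi-9r}$ are at most $a/16$. Those of $h_\phi$ are at least $a/8$. So (3) applies to $h_\phi-h_{\phi-9r}$ with $\eta=a/16$. The triangle inequality for the seminorm gives
$$
\frac1{16}\sqrt{\frac{\Omega(K,n)}{6144}}\le\|h_\phi-h_{\phi-9r}\|_\phi\le9r\max_{\theta\in[\phi-9r,\,\phi]}\|\partial_\theta h_\theta\|_\phi .
$$

For fixed noise $Z$, lowering all candidates together can only remove candidates from the pool. Hence $\|\psi\|_\theta\ge\|\psi\|_\phi$ for every $\psi$ and every $\theta\le\phi$. At the maximizing $\theta$, the Bayes risk $\|\partial_\theta h_\theta\|_\theta^2$ of estimating $\partial_\theta J$ is therefore at least $c\,\Omega(K,n)$. ∎
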